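# A Short Proof that Minimal Quasidifferentials of Piecewise Linear Functions in $\mathbb{R}^3$ are Pairs of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grzybowski proved that in $\mathbb{R}^3$ every minimal pair of compact convex sets equivalent to a pair of polytopes consists of polytopes. We give a short, direct proof. If a compact convex set $C\subset\mathbb{R}^3$ has two polytopes as summands, then one explicit formula gives the support function of a polytope inside $C$ having the same two summands.

**Keywords:** *Minimal pairs of compact convex sets, Minkowski summands, quasidifferentials*

**MSC 2020:** Primary 52A15, secondary 52B10, 49J52

## 1. Introduction

In the calculus of Demyanov and Rubinov [5], a nonsmooth function is described to first order by two convex sets. Write $p_A(u)=\max_{a\in A}\langle a,u\rangle$ for the support function of a nonempty compact convex set $A\subset\mathbb{R}^n$. A *quasidifferential* of $f:\mathbb{R}^n\to\mathbb{R}$ at $x_0$ is a pair $(A,-B)$ of such sets satisfying

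$$f'(x_0;u):=\lim_{t\to0^+}\frac{f(x_0+tu)-f(x_0)}{t}=p_A(u)-p_B(u)\qquad(u\in\mathbb{R}^n).$$

Two pairs $(A,B)$ and $(C,D)$ represent the same derivative exactly when $A+D=B+C$, and they are then called *equivalent*. The pair $(A,B)$, and with it the quasidifferential, is *minimal* if no other equivalent pair $(A',B')$ has $A'\subset A$ and $B'\subset B$.

Every equivalence class contains a minimal pair [12], and in the plane this pair is unique up to translation [1, 6, 15]. If a planar class contains a pair of polygons, its minimal pairs consist of polygons [4, 9]. Pallaschke and Urbański [13] asked about higher dimensions, and Grzybowski [7] settled the case $n=3$. The related problem of minimizing the number of linear pieces is studied in [3, 16].

The proof in [7] examines the boundary of a minimal set with two prescribed summands. It uses nine propositions on extreme edges and their chains to treat simple polytopes with coparallel edges, and then removes these restrictions in three steps.

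We prove the same results (Corollary 1, Theorems 2 and 3) by a construction that needs two propositions and no restriction on the polytopes. Two polytopal summands force the support function of a set to bend by prescribed amounts across finitely many plane angles. We retain first-order data of this function on finitely many rays, which include the sides of the angles. From each ray we continue along straight segments, bending only as much as we must. The maximum of these continuations is the support function of the required polytope.

Several ingredients have been used before. The reduction to common anti-summands comes from [7, 9]. Condition (2) below is a local form of the Shephard–Weil edge criterion for summands. Testing convexity on generic segments is a device from Schneider's proof of that criterion (see [14, Section 3.2] and [8, Section 5]). Keeping only the forced bending is the principle of the planar theory. The construction was suggested by the simplification of planar cable webs in [2, 11], where a stress function is replaced by an envelope of some of its tangent planes. Our proof itself relies only on elementary properties of support functions.

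## 2. Main body

Capital letters $A,B,C,D,K,L$ denote nonempty compact convex subsets of $\mathbb{R}^3$. If $L=K+K'$ for such a set $K'$, then $K$ is a *summand* of $L$ and $L$ is an *anti-summand* of $K$. We write $H_uK=\{x\in K\mid\langle x,u\rangle=p_K(u)\}$ and $t^+=\max(t,0)$. A function is *piecewise linear* if it is continuous and agrees at each point with one of finitely many affine functions. We use the following standard facts (see [14]).

- The map $K\mapsto p_K$ is an additive order isomorphism onto the set of sublinear functions. Thus $K$ is a summand of $L$ if and only if $p_L-p_K$ is convex.
- We have $H_u(K+L)=H_uK+H_uL$ and $p_K'(u;v)=p_{H_uK}(v)$.
- The set $K$ is a polytope if and only if $p_K$ is piecewise linear. In that case $p_K=p_{H_uK}$ near $u$.

Until the end of the proof of Theorem 1, $A$ and $B$ are arbitrary polytopes and $C$ is any common anti-summand of them.

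Fix a three-dimensional polytope $Q$ having $A$ and $B$ as summands, for instance the sum of $A$, $B$ and a cube. Let $R=-R$ be the finite set of all outer and inner unit normals of the facets of $Q$, and put $N=\bigcup_{r\in R}\mathbb{R}r$. Removing $N$ from the normal cones of the edges of $Q$ leaves finitely many pairwise disjoint, relatively open angles

$$W=\{\alpha r+\beta s\mid\alpha,\beta>0\},\qquad r,s\in R,\ s\ne\pm r.$$

We call them *walls*. Every wall satisfies $W=\overline W\setminus N$.

If $u$ lies neither in $N$ nor in a wall, then $H_uQ$ is a vertex, so $p_A$ and $p_B$ are linear near $u$. Now let $u=\alpha r+\beta s$ lie in a wall $W$ as above. Then $p_Q(u)=\alpha p_Q(r)+\beta p_Q(s)$. Since $p_A$ and $p_Q-p_A$ are both sublinear, the same equality holds for $p_A$. Hence

$$H_uA=H_rA\cap H_sA=H_sH_rA,\tag{1}$$

and likewise for $B$. So $H_uA$ and $H_uB$ are segments, possibly points, orthogonal to $W$ and independent of $u\in W$. Let $c_W$ be the larger of their lengths.

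**Definition 1.** A function $h$ is *admissible at* $u$ if $h-p_A$ and $h-p_B$ are convex near $u$.

The function $p_C$ is admissible everywhere, and adding a convex function preserves admissibility. Let $\nu$ be either unit normal of a wall $W$. The support function of a segment of length $c$ orthogonal to $W$ is $c\langle\nu,\cdot\rangle^+$ plus a linear function. Therefore

$$h\text{ is admissible at }u\in W\iff h-c_W\langle\nu,\cdot\rangle^+\text{ is convex near }u.\tag{2}$$

From $C$ we retain only the sets

$$P_r=\operatorname{conv}\bigcup_{s\in R,\ s\ne\pm r}H_sH_rC\qquad(r\in R).$$

Each $H_sH_rC$ in this union is a segment or a point. So $P_r$ is a polytope contained in $H_rC$, and

$$H_sP_r=H_sH_rC\qquad(s\in R,\ s\ne\pm r).\tag{3}$$

Since $\langle\cdot,r\rangle$ equals $p_C(r)$ on $P_r$, we also have

$$p_{P_r}(\alpha r+\beta u)=\alpha p_C(r)+\beta p_{P_r}(u)\qquad(\alpha,\beta\ge0,\ u\in\mathbb{R}^3).\tag{4}$$

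**Definition 2.** Let $r\in R$ and $u\in\mathbb{R}^3$.

(i) We say that $r$ *sees* $u$ if $u\notin N$ and $[r,u]\cap N=\{r\}$.

(ii) For a wall $W$ with $r\notin\operatorname{lin}W$ we put $q_{r,W}=c_W\langle\nu,\cdot\rangle^+$, where $\nu$ is the unit normal of $W$ with $\langle\nu,r\rangle<0$. This function vanishes near every positive multiple of $r$.

(iii) By $\mathcal W(r,u)$ we denote the family of walls $W$ that meet $[r,u]$ and have $r\notin\operatorname{lin}W$. We put

$$\psi_{r,u}=p_{P_r}+\sum_{W\in\mathcal W(r,u)}q_{r,W},\qquad\qquad\varphi(u)=\max_{r\in R}\psi_{r,u}(u).\tag{5}$$

There are only finitely many different functions $\psi_{r,u}$, and each is sublinear and piecewise linear. We shall show that $\varphi$ is the support function we are looking for. The first proposition collects direct consequences of the definitions.

**Proposition 1.** *Let $r\in R$ and $u\in\mathbb{R}^3$.*

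(i) *The function $p_C-\psi_{r,u}$ is nonnegative and nondecreasing along the segment from $r$ to $u$.*

(ii) *We have $\psi_{r,u}\le\varphi$ near $u$.*

(iii) *If $r$ sees $u$, then $\psi_{r,u}$ is admissible at $u$.*

**Proof.** (i) By (4), $p_{P_r}$ is affine on $[r,u]$. Each term $q_{r,W}$ in (5) is locally affine on $[r,u]$, except at the single point where this segment meets $W$. Distinct walls give distinct points, and near the point on $W$ the function $p_C-q_{r,W}$ is convex by (2). Thus $p_C-\psi_{r,u}$ is locally convex, hence convex, on $[r,u]$. Near $r$ it equals $p_C-p_{P_r}$, which is nonnegative and vanishes at $r$. This gives (i).

(ii) Let $W\in\mathcal W(r,u)$ and let $v$ be close to $u$. If $q_{r,W}(v)>0$, then $[r,v]$ cuts the plane $\operatorname{lin}W$ close to the point where $[r,u]$ does. As $W$ is open in that plane, $W\in\mathcal W(r,v)$. All the functions $q_{r,W}$ are nonnegative, so $\psi_{r,u}(v)\le\psi_{r,v}(v)\le\varphi(v)$.

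(iii) If $u$ lies in no wall, the convexity of $\psi_{r,u}$ suffices. If $u\in W$ and $r\notin\operatorname{lin}W$, then $q_{r,W}$ is one of the terms of $\psi_{r,u}$, and (2) applies.

Finally, let $u\in W$ and $r\in\operatorname{lin}W$. The segment $(r,u]$ lies in $\operatorname{lin}W$ and avoids the sides of $W$, so $r$ spans one of these sides. Write $u=\alpha r+\beta s$, where $s\in R$ spans the other side and $\alpha,\beta>0$. By (3), $H_uP_r=H_sP_r=H_sH_rC$. This set has the summand $H_sH_rA$, which is $H_uA$ by (1). Near $u$ we have $p_{P_r}-p_A=p_{H_uP_r}-p_{H_uA}$, and this function is therefore convex. The same holds for $B$. So $p_{P_r}$, and with it $\psi_{r,u}$, is admissible at $u$. ∎

The value $\psi_{r,u}(u)$ may jump when the segment $[r,u]$ sweeps across another ray of $N$. The next proposition is the heart of the proof. It shows that such a jump does not affect $\varphi$, because the last ray met by the segment gives a value at least as large.

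**Proposition 2.** *Let $u\notin N$ and $u_k\to u$. Then some $s\in R$ sees $u$ and satisfies*

$$\limsup_{k\to\infty}\varphi(u_k)\le\psi_{s,u}(u).$$

**Proof.** Pass to a subsequence along which $\varphi(u_k)$ tends to the upper limit, the maximum in (5) is attained at a fixed $r$, and $\mathcal W(r,u_k)$ is a fixed family $\mathcal W$. Then $\psi=\psi_{r,u_k}$ does not depend on $k$, and $\varphi(u_k)\to\psi(u)$. Proposition 1(i) and continuity show that

$$p_C-\psi\ \text{ is nonnegative and nondecreasing along }[r,u].\tag{6}$$

Let $z$ be the last point of $[r,u]$ that belongs to $N$. Since $u\notin\mathbb{R}r$, we have $z\neq0$, so $z=\lambda s$ with $\lambda>0$ and $s\in R$. The segments $(z,u]$ and $(s,u]$ meet the same rays from the origin. Hence $s$ sees $u$, and the two segments meet the same walls. Put $\delta=\psi_{s,u}-\psi$. We have to prove that $\delta(u)\ge0$.

First, *$\delta$ is convex on $[z,u]$.* The term $p_{P_r}$ of $\psi$ is affine there by (4). Suppose that a term $q_{r,W}$ with $W\in\mathcal W$ is not. Then the plane $\operatorname{lin}W$ cuts $[r,u]$ at a single point $w$, strictly between $z$ and $u$. All the segments $[r,u_k]$ meet $W$, so $w\in\overline W\setminus N=W$. Thus $W\in\mathcal W(s,u)$. Moreover $q_{s,W}=q_{r,W}$, because $r$ and $z$ lie strictly on the same side of the plane. So every term of $\psi$ that is not affine on $[z,u]$ cancels against a term of $\psi_{s,u}$, and what remains of $\delta$ is convex.

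Secondly, *$\delta(z)\ge0$ and $\delta'(z;u-z)\ge0$.* If $z=r$, then $s=r$ and $\delta$ vanishes near $z$. Otherwise $s\ne\pm r$, and $u-z$ is a positive multiple of $d=\lambda s-r$. As $-r\in R$, equality (3) gives

$$H_dP_s=H_{-r}P_s=H_{-r}H_sC=H_dH_sC.$$

Near $z$ we have $\psi_{s,u}=p_{P_s}$. Hence, by (4),

$$\psi_{s,u}(z)=p_C(z),\qquad\psi_{s,u}'(z;d)=p_{P_s}(d)=p_{H_sC}(d)=p_C'(z;d).$$

So at $z$ the function $\delta$ has the same value and the same derivative in the direction $d$ as $p_C-\psi$. Both are nonnegative by (6).

The two assertions together give $\delta(u)\ge0$. ∎

We can now identify the function $\varphi$.

**Theorem 1.** *Let $A$ and $B$ be polytopes in $\mathbb{R}^3$. Every common anti-summand $C$ of $A$ and $B$ contains a polytope $P$ that is also a common anti-summand of $A$ and $B$. One such polytope is given by $p_P=\varphi$.*

**Proof.** By Proposition 1(i) we have $\varphi\le p_C$, and by (4) and (5) equality holds on $N$. The function $\varphi$ is positively homogeneous, since $\mathcal W(r,\lambda u)=\mathcal W(r,u)$ for $\lambda>0$.

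Proposition 1(ii), applied to an $r$ attaining the maximum in (5), shows that $\varphi$ is lower semicontinuous. It is upper semicontinuous outside $N$ by Proposition 2, and at points of $N$ because it touches its continuous majorant $p_C$ there. So $\varphi$ is continuous, and hence piecewise linear by (5).

We claim that $h=\varphi-p_A$ is convex. Let $u\notin N$. Proposition 2, applied to the constant sequence, gives an $s$ that sees $u$ and has $\psi_{s,u}(u)=\varphi(u)$. By Proposition 1(ii) and (iii), near $u$ the function $\psi_{s,u}-p_A$ is a convex minorant of $h$, and it equals $h$ at $u$. Therefore

$$h(u-v)+h(u+v)\ge2h(u)\qquad\text{for all sufficiently small }v.\tag{7}$$

Take a segment $I$ disjoint from $N$, and let $l$ be the affine function on $I$ that agrees with $h$ at its ends. If $h-l$ had a positive maximum on $I$, then (7) would fail at the last point of $I$ where this maximum is attained. So $h\le l$ on $I$. Since $N$ is a finite union of lines in $\mathbb{R}^3$, every segment is a limit of segments disjoint from $N$. By continuity, $h$ is convex.

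In the same way $\varphi-p_B$ is convex. Hence $\varphi=h+p_A$ is the support function of a polytope $P\subset C$ having the summands $A$ and $B$. ∎

If $C$ is minimal, then $P=C$. This gives Theorem 1 and Corollaries 2–4 of [7] at once.

**Corollary 1.** *Every inclusion-minimal common anti-summand of two polytopes in $\mathbb{R}^3$ is a polytope.*

The results of [7] on pairs and on quasidifferentials follow by the usual reductions, which we include for completeness.

**Theorem 2.** *If a minimal pair $(C,D)$ of nonempty compact convex sets in $\mathbb{R}^3$ is equivalent to a pair $(A,B)$ of polytopes, then $C$ and $D$ are polytopes.*

**Proof.** The set $A+D=B+C$ is a common anti-summand of $A$ and $B$. By Theorem 1 it contains a polytope $P=A+D'=B+C'$. The functions $p_{C'}=p_P-p_B$ and $p_{D'}=p_P-p_A$ are piecewise linear and do not exceed $p_C$ and $p_D$, respectively. So $C'\subset C$ and $D'\subset D$ are polytopes. Also $p_{C'}-p_{D'}=p_A-p_B=p_C-p_D$. Minimality gives $C=C'$ and $D=D'$. ∎

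**Theorem 3.** *At every point $x_0$, every minimal quasidifferential of a piecewise linear function $f:\mathbb{R}^3\to\mathbb{R}$ consists of two polytopes.*

**Proof.** We use the classical decomposition of a piecewise linear function into a difference of convex ones (cf. [10]). The function $g=f'(x_0;\cdot)$ is positively homogeneous and equals $f(x_0+\cdot)-f(x_0)$ near $0$. So it is a continuous selection of linear functions $l_1,\dots,l_k$. Put $h=\sum_{i<j}|l_i-l_j|$.

Suppose that along a line with direction $d$ the function $g$ switches from $l_i$ to $l_j$. At that point its slope drops by at most $|l_i(d)-l_j(d)|$, while the slope of $h$ rises by at least twice this amount. Hence $g+h$ and $h$ are sublinear and piecewise linear, that is, they are the support functions of polytopes $A$ and $B$. Since $g=p_A-p_B$, Theorem 2 applies. ∎

Question 2 in [7] asks how many vertices a minimal common anti-summand can have. Formula (5) gives an upper bound.

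**Corollary 2.** *Let $A$ and $B$ be summands of a three-dimensional polytope $Q\subset\mathbb{R}^3$ with $m$ facets. Then every minimal common anti-summand $C$ of $A$ and $B$ has at most $36m^3$ vertices.*

**Proof.** We have $p_C=\varphi$ and $\operatorname{card}R\le2m$. Fix $r\in R$ and note that $P_r$ has at most $4m$ vertices. Among the half-planes bounded by $\mathbb{R}r$, take those that contain a point of $R\setminus\{\pm r\}$ and those that separate the linear pieces of $p_{P_r}$. They divide the space into at most $6m$ open convex wedges, all disjoint from $N$.

If a wall $W$ meets such a wedge, it contains the whole section of the wedge by $\operatorname{lin}W$. These sections are pairwise disjoint, and each of the at most $3m-6$ edges of $Q$ contributes at most one. So they cut the wedge into fewer than $3m$ open parts. On each part $\mathcal W(r,u)$ is constant and $u\mapsto\psi_{r,u}(u)$ is linear.

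Thus, on a dense open set, $\varphi$ is a selection of at most $2m\cdot6m\cdot3m$ linear functions. Each vertex of $C$ is the gradient of one of them. ∎

The following example shows the construction at work on a set that is not a polytope.

**Example.** Let $A=[0,e_1]$, $B=[0,e_2]$ and $Q=[0,1]^3$, and let $C$ be the sum of the square $A+B$ and the unit ball. Then $R=\{\pm e_1,\pm e_2,\pm e_3\}$, the walls are the twelve open coordinate quadrants, and $P_r=H_r(A+B)+r$. For $u$ with nonzero coordinates, (5) gives

$$\psi_{r,u}(u)=u_1^++u_2^++\langle r,u\rangle.$$

So $P=A+B+\operatorname{conv}R$, and the ball has been replaced by an inscribed octahedron. In particular, $P$ need not be minimal when $C$ is not.

**Open questions.** Our argument leaves two problems from [7] unresolved.

1. Does Theorem 2 hold in $\mathbb{R}^n$ for $n>3$? We used that the boundaries of the walls consist of finitely many rays and that the sets $H_sH_rC$, $s\neq\pm r$, are at most one-dimensional. Both properties fail in higher dimensions.

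2. What is the largest possible number of vertices in Corollary 2? We do not claim that the cubic order is sharp.
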